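\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dD}{d_{\mathrm{MaxDSW}}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Elementary sample complexity bounds for Max-D-SW]{An elementary proof of the sample complexity bounds for the Max-D-Sliced Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Martinez-Sermeno, Jaramillo and Van Horebeek on the Max-D-Sliced Wasserstein distance between a probability measure and its empirical version. The proof replaces the sphere of directions by one finite net, and then applies the exponential moment of a binomial variable separately at each distance from the origin. It needs no truncation, symmetrization, chaining or Vapnik--Chervonenkis theory. Polynomial and exponential tails are covered by a single explicit inequality, which improves the original rates in both cases.
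\end{abstract}

\maketitle

\section{Introduction}

This paper shows that the sample complexity of the Max-D-Sliced Wasserstein distance (Max-D-SW) can be bounded with the tools of a first course in probability. Let $\mu$ be a probability measure on $\R^d$, let $\hat\mu_n$ be the empirical measure of $n$ independent observations from $\mu$, and let $\psi_\mu(t):=\mu[\{x:|x|>t\}]$. The main theorem of Martinez-Sermeno, Jaramillo and Van Horebeek \cite{MJV} bounds the expected Max-D-SW distance of order one between $\hat\mu_n$ and $\mu$. Their bound is a multiple of $d^{3/2}n^{-(\beta-1)/(2\beta-1)}$ when $\psi_\mu$ decays like $t^{-\beta}$ with $\beta>2$, and a multiple of $d^{3/2}\log(n)n^{-1/2}$ when $\psi_\mu$ decays exponentially. We deduce both statements, and the corresponding sample sizes, from the inequality
\begin{equation}\label{eq:main}
\E\big[\dD(\hat\mu_n,\mu)\big]\le 6J_\mu\,d^{3/2}\sqrt{\frac{\log(6+n/d)}{n}},
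\qquad J_\mu:=\int_0^\infty\sqrt{\psi_\mu(t)}\,dt .
\end{equation}
Since Max-D-SW is at most $d$ times the max-sliced distance, our argument should be compared with the known proofs for either distance. They fall into three groups.\\

\noindent\textit{Proofs by duality and chaining}\\
The proof in \cite{MJV} passes to the Kantorovich dual and truncates the test functions. It then combines a bracketing maximal inequality with the entropy of Lipschitz classes, and optimizes the truncation level. Xu and Huang \cite[Theorem 3]{XH} had obtained the same polynomial exponent for the max-sliced distance, also by chaining. Boedihardjo \cite[Theorem 1.1]{Boe} proved a dimension-free max-sliced bound of order $n^{-1/2}$ under a moment of order greater than two. Under the hypotheses of \cite{MJV} this is stronger than \eqref{eq:main}. Its proof uses Gaussian symmetrization, entropy estimates and Talagrand's majorizing measure theorem.\\

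\noindent\textit{Proofs by uniform laws over half-spaces}\\
One can also work with the distribution functions of the projections. Han, Rush and Wiesel \cite[Theorem 3.5]{HRW}, building on Montiel Olea, Rush, Velez and Wiesel \cite{MRVW}, obtain in this way the max-sliced rate $(\log(2n+1))^{1/2+1/s}\sqrt{d/n}$ under a moment of order $s>2$. This implies both expectation bounds of \cite{MJV}, and it is the most elementary earlier route to them that we know. It rests on uniform ratio inequalities of Vapnik--Chervonenkis type, which control self-normalized deviations over all half-spaces at once. These give a deviation bound involving empirical moments, from which the bound in expectation is then derived.\\

\noindent\textit{Proofs by a net of directions}\\
Niles-Weed and Rigollet \cite[Proposition 8]{NWR} observe that the projected distance is Lipschitz in the direction, and reduce to a finite net. We borrow this step from them. They control the maximum over the net through concentration of each projected Wasserstein distance, for which they assume a transport inequality. Nietert, Sadhu, Goldfeld and Kato \cite{NSGK} argue similarly for log-concave measures. Such exponential concentration fails for polynomial tails.\\

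\noindent\textit{The present argument}\\
A projected distance is an integral, over a threshold $t$, of errors in the empirical frequencies of half-spaces. We move the maximum over the net \emph{inside} this integral. For fixed $t$ there remain finitely many binomial variables, and these have exponential moments however heavy the tail of $\mu$ may be. Their success probabilities are at most $\psi_\mu(t)$, so the expected maximum carries a factor $\sqrt{\psi_\mu(t)}$, which is integrable. Thus we need neither concentration of the Wasserstein distance nor a probabilistic bound over an infinite family of sets. In dimension one, where no maximum is present, estimating threshold by threshold is classical \cite{BGM,BL}, and $J_\mu$ appears in \cite{XH} in the study of the averaged sliced distance.\\

\noindent Our contribution is therefore the proof, and not a new best rate. Section \ref{sec:prelim} proves the three standard facts that we use, so that no cited result enters the argument. Section \ref{sec:main} establishes \eqref{eq:main} and derives the theorem of \cite{MJV}, and Section \ref{sec:concl} concludes.

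\section{Preliminaries}\label{sec:prelim}

Throughout, $\xi_1,\dots,\xi_n$ are independent with law $\mu$, and $\hat\mu_n:=\frac1n\sum_{i=1}^n\delta_{\xi_i}$.

\subsection{The Wasserstein distance on the line}
Let $\rho_1,\rho_2$ be probability measures on $\R$ with finite first moments and distribution functions $F_1,F_2$. The distance $d_{W_1}(\rho_1,\rho_2)$ is the infimum of $\E|X_1-X_2|$ over all couplings $X_1\sim\rho_1$, $X_2\sim\rho_2$. It is given by the classical formula \cite{Val}
\begin{equation}\label{eq:cdf}
d_{W_1}(\rho_1,\rho_2)=\int_\R|F_1(t)-F_2(t)|\,dt .
\end{equation}
Indeed, $\E|X_1-X_2|=\int_\R\E|\ind_{\{X_1\le t\}}-\ind_{\{X_2\le t\}}|\,dt$, and the integrand is at least $|F_1(t)-F_2(t)|$. Equality holds for the quantile coupling, under which the two events are nested.

\subsection{Nets of directions}\label{sec:net}
For every $\eta>0$ there is a set $\mathcal N\subset\Sph$ with $|\mathcal N|\le(1+2/\eta)^d$ such that every unit vector lies within distance $\eta$ of $\mathcal N$. To see this, consider unit vectors whose mutual distances exceed $\eta$. The balls of radius $\eta/2$ around them are disjoint and lie in a ball of radius $1+\eta/2$, so by comparing volumes there are at most $(1+2/\eta)^d$ of them. Take for $\mathcal N$ such a family of largest size.

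\subsection{Empirical frequencies of finitely many sets}
Our only probabilistic estimate is an instance of the usual exponential moment bound for a finite maximum; see \cite[Section 2.5]{BLM}.

\begin{lemma}\label{lem}
If $A_1,\dots,A_N$ are Borel subsets of a Borel set $B$, then
\[
\E\Big[\max_{j\le N}\big|\hat\mu_n[A_j]-\mu[A_j]\big|\Big]\le2\sqrt{\frac{\mu[B]\log(2N)}{n}} .
\]
\end{lemma}

\begin{proof}
Call the maximum $Y$, and put $p:=\mu[B]$ and $L:=\log(2N)$. Since $Y\le\hat\mu_n[B]+p$, we have $\E[Y]\le2p$, which suffices if $np\le L$. Otherwise, let $\lambda:=\sqrt{L/(np)}<1$. For $s=\pm\lambda$ and $q=\mu[A_j]\le p$, the inequalities $1+u\le e^u$ and $e^s\le1+s+s^2$ give
\[
\E\big[e^{sn(\hat\mu_n[A_j]-q)}\big]=e^{-snq}\big(1+q(e^s-1)\big)^n\le e^{nq(e^s-1-s)}\le e^{np\lambda^2}=e^L .
\]
Now $e^{\lambda nY}$ is the largest of these $2N$ exponentials. By Jensen's inequality,
\[
e^{\lambda n\E[Y]}\le\E[e^{\lambda nY}]\le2Ne^L=e^{2L},
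\]
and so $\E[Y]\le2L/(\lambda n)=2\sqrt{pL/n}$.
\end{proof}

\section{Main contributions}\label{sec:main}

For a measure $\rho$ on $\R^d$ and $v\in\Sph$, let $\rho^v$ be the image of $\rho$ under $x\mapsto v\cdot x$. The following distance is the one treated in the main theorem of \cite{MJV}; it originates in \cite{DS}.

\begin{definition}
For probability measures $\mu,\nu$ on $\R^d$ with finite first moments, set
\[
\dD(\mu,\nu):=\max_{v_1,\dots,v_d}\ \sum_{i=1}^d d_{W_1}(\mu^{v_i},\nu^{v_i}),
\]
where $v_1,\dots,v_d$ ranges over the orthonormal bases of $\R^d$.
\end{definition}

\noindent We first prove \eqref{eq:main}, and may assume that $J_\mu<\infty$. Since $\psi_\mu\le1$, we have $\E|\xi_1|=\int_0^\infty\psi_\mu(t)\,dt\le J_\mu$. Write $Z(v):=d_{W_1}(\hat\mu_n^v,\mu^v)$, so that
\begin{equation}\label{eq:reduce}
\dD(\hat\mu_n,\mu)\le d\sup_{v\in\Sph}Z(v).
\end{equation}
Both sides are Lipschitz functions of the sample, hence measurable.\\

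\noindent\textit{From the sphere to a net}\\
Take the net $\mathcal N$ of Section \ref{sec:net} with $\eta=\sqrt{d/n}$. Because $4\sqrt r\le4+r$ for $r\ge0$,
\begin{equation}\label{eq:size}
2|\mathcal N|\le\big(2+4\sqrt{n/d}\big)^d\le(6+n/d)^d .
\end{equation}
Coupling $v\cdot x$ with $w\cdot x$ shows that $d_{W_1}(\rho^v,\rho^w)\le|v-w|\int|x|\,\rho(dx)$. Apply this to $\rho=\hat\mu_n$ and to $\rho=\mu$. The triangle inequality gives $Z(v)\le Z(w)+|v-w|\int|x|\,(\hat\mu_n+\mu)(dx)$, and hence
\begin{equation}\label{eq:tonet}
\E\Big[\sup_{v\in\Sph}Z(v)\Big]\le\E\Big[\max_{w\in\mathcal N}Z(w)\Big]+2J_\mu\sqrt{d/n}.
\end{equation}

\noindent\textit{One threshold at a time}\\
Let $H(w,t):=\{x:w\cdot x>t\}$. The distribution function of $\rho^w$ equals $1-\rho[H(w,t)]$ at $t$, and it equals $\rho[H(-w,t)]$ at $-t$ for all but countably many $t$. Splitting \eqref{eq:cdf} at the origin therefore gives
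\[
Z(w)=\sum_{\sigma=\pm1}\int_0^\infty\big|(\hat\mu_n-\mu)[H(\sigma w,t)]\big|\,dt .
\]
For fixed $t>0$, all these half-spaces lie in $\{x:|x|>t\}$, a set of $\mu$-measure $\psi_\mu(t)$. By Tonelli's theorem, Lemma \ref{lem} and \eqref{eq:size},
\begin{equation}\label{eq:key}
\begin{aligned}
\E\Big[\max_{w\in\mathcal N}Z(w)\Big]
&\le\sum_{\sigma=\pm1}\int_0^\infty\E\Big[\max_{w\in\mathcal N}\big|(\hat\mu_n-\mu)[H(\sigma w,t)]\big|\Big]dt\\
&\le4\sqrt{\frac{d\log(6+n/d)}{n}}\int_0^\infty\sqrt{\psi_\mu(t)}\,dt .
\end{aligned}
\end{equation}
As $\log6>1$, the bounds \eqref{eq:reduce}, \eqref{eq:tonet} and \eqref{eq:key} prove \eqref{eq:main}. It remains only to rewrite this inequality in the form given in \cite{MJV}.

\begin{theorem}\label{thm}
Inequality \eqref{eq:main} holds for all $n,d\ge1$ and every $\mu$ with $J_\mu<\infty$. It has the following consequences, in which $\kappa$ depends only on $(C,\beta)$ or on $(C,\delta)$.
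\begin{enumerate}
\item[(i)] If $\psi_\mu(t)\le C(1+t)^{-\beta}$ for all $t\ge0$, where $\beta>2$, then for all $n\ge1$,
\[
\E\big[\dD(\hat\mu_n,\mu)\big]\le\kappa\,d^{3/2}n^{-(\beta-1)/(2\beta-1)} .
\]
\item[(ii)] If $\psi_\mu(t)\le Ce^{-\delta t}$ for all $t\ge0$, where $\delta>0$, then for all $n\ge2$,
\[
\E\big[\dD(\hat\mu_n,\mu)\big]\le\kappa\,d^{3/2}\log(n)\,n^{-1/2}.
\]
\end{enumerate}
Moreover, for every $\varepsilon>0$, the expected distance is at most $\varepsilon$ as soon as $n$ is at least
\[
\Upsilon(\varepsilon,d,\mu):=
\begin{cases}
(\kappa d^{3/2}/\varepsilon)^{(2\beta-1)/(\beta-1)}&\text{in case (i)},\\[2pt]
(\kappa d^{3/2}\log(d/\varepsilon)/\varepsilon)^2&\text{in case (ii)},
\end{cases}
\]
where $\log(d/\varepsilon)$ is read as $\log2$ if $d/2<\varepsilon<2d$.
\end{theorem}

\begin{proof}
In case (i) we have $J_\mu\le2\sqrt C/(\beta-2)$ and
\[
\log(6+n/d)\le2+\log n\le(2\beta+1)\,n^{1/(2\beta-1)}.
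\]
Substituting in \eqref{eq:main} gives the stated bound, and solving for $n$ gives $\Upsilon$.

In case (ii) we have $J_\mu\le K:=2\sqrt C/\delta$, and $\log(6+n/d)\le3\log n\le9(\log n)^2$ for $n\ge2$. This gives the stated bound. For the sample size, put $r:=n/d$ and $a:=72K^2d^2/\varepsilon^2$. By \eqref{eq:main}, it suffices to have $a\log(6+r)\le2r$. Concavity gives $\log(6+r)\le\log(6+a)+r/a$, so this holds once $r\ge a\log(6+a)$, that is, once
\begin{equation}\label{eq:sample}
n\ge\frac{72K^2d^3}{\varepsilon^2}\,\log\Big(6+\frac{72K^2d^2}{\varepsilon^2}\Big).
\end{equation}
With $\ell:=\max\{|\log(d/\varepsilon)|,\log2\}>1/2$, the logarithm in \eqref{eq:sample} is at most
\[
\log(6+72K^2)+2\ell\le4\big(1+\log(6+72K^2)\big)\ell^2 .
\]
Thus $n\ge\Upsilon(\varepsilon,d,\mu)$ implies \eqref{eq:sample} when $\kappa$ is large enough in terms of $K$.
\end{proof}

\begin{remark}
The condition $n\ge2$ and the convention for $\varepsilon$ near $d$ are not written in \cite{MJV}. They only keep the two logarithms away from zero, and some such proviso is necessary. If $d=n=\varepsilon=1$ and $\mu$ is uniform on $\{-2,2\}$, then the distance equals $2$ while both logarithms vanish.
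\end{remark}

\begin{remark}
The derivation of \eqref{eq:sample} used only $J_\mu\le K$. Hence a sample of size of order $d^3\varepsilon^{-2}\log(2+d/\varepsilon)$ suffices in both cases, which for small $\varepsilon$ improves both lines of $\Upsilon$.
\end{remark}

\noindent As in \cite{MJV}, a two-sample estimate follows from the triangle inequality. If $\hat\nu_n$ is the empirical measure of $n$ independent observations from $\nu$, then
\[
\E\big|\dD(\hat\mu_n,\hat\nu_n)-\dD(\mu,\nu)\big|\le6(J_\mu+J_\nu)\,d^{3/2}\sqrt{\frac{\log(6+n/d)}{n}} .
\]

\section{Conclusion}\label{sec:concl}
\noindent The sample complexity theorem for Max-D-SW follows from one net and one binomial estimate, provided that the maximum over directions is taken separately at each threshold. The tail of the measure then enters only through $J_\mu$, so light and heavy tails need no separate arguments. Compared with the sharper bound that follows from \cite{Boe}, the price of this simplicity is a factor $\sqrt{d\log(6+n/d)}$, which the statement of \cite{MJV} absorbs.

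\end{document}
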